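# Whitening Removes Spurious Features Exactly for Two Classes, but Not for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening a representation can make a linear probe less dependent on spurious features. We ask when it makes their weight exactly zero. We allow any bounded core features that separate the classes, any bounded spurious features whose possible values do not depend on the core, and any invertible linear mixing of the two. With two classes, the whitened max-margin classifier ignores the spurious features in all such problems if and only if the smaller class has probability at least $2/27$. Whitening is the only linear preprocessing determined by the covariance matrix that has this property, and we find exactly how much deviation from it can be tolerated. With three balanced classes, whitening can create a dependence on a spurious feature that the unwhitened classifier ignores. No linear preprocessing that varies continuously with the data distribution restores the guarantee. Whitening the support of the distribution does, for any number of classes.

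## 1 Introduction

A linear probe can usually separate its training data in many ways, and the geometry of the representation decides which separator is chosen. Holstege et al. (2026) observe that the max-margin classifier prefers directions of high variance, and propose whitening to remove this preference. They report better worst-group accuracy on Waterbirds and CelebA, and no significant change on MultiNLI.

Treating all directions equally does not obviously favor the core ones. The covariance matrix does not reveal which features are spurious, and whitening does not separate two correlated features. Indeed, Holstege et al. obtain a spurious weight of exactly zero only when one input coordinate equals the label. We therefore ask: *when does the whitened max-margin classifier ignore a spurious feature entirely?*

We answer this for problems in which the core features separate the classes, and every core value can occur with every spurious value, however rarely. The answer depends on the number and sizes of the classes.

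- **Two classes.** The spurious weight is always zero if and only if each class has probability at least $2/27\approx7.4\%$. We give the sharp threshold for every strength of the spurious correlation (Theorem 1). We also find how accurate the whitening must be (Theorem 2), and prove a finite-sample version (Theorem 3).
- **Three classes.** The guarantee fails even for balanced classes and an arbitrarily weak correlation. It also fails for every other continuous choice of linear preprocessing, including those that use the labels (Theorem 4).

Section 2 reviews earlier work. Section 3 treats two classes, and Section 4 treats three or more. Section 5 discusses the scope of the results. Longer proofs are in Appendix A.

## 2 Related work

**Whitening and margins:** The whitened max-margin classifier is the $\Sigma$-SVM of Shivaswamy & Jebara (2010), who motivate it by affine invariance. Puli et al. (2023) show that uniform margins force a zero spurious weight when the core feature equals the label. Holstege et al. (2026) use this to prove their exact result. Our core features can have any bounded separable distribution, so uniform margins are usually unattainable.

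**Classifiers that ignore spurious features:** Nagarajan et al. (2021) show that the ordinary max-margin classifier ignores a spurious feature when there is no geometric skew between groups. They assume one two-valued spurious feature, conditional independence given the label, and orthogonal mixing. They also show that the classifier can fail under other mixings. We drop all three assumptions.

Ahuja et al. (2021) allow arbitrary mixing as well as label noise. They remove spurious features by minimizing the entropy of the representation, under an additive noise model for those features. The idea of minimizing variance appears there as a practical surrogate for entropy. For separable data with general dependence, we determine when minimizing variance is itself guaranteed to work.

**Factorized supports:** The assumption that correlated latent features have a product support is used for disentanglement by Wang & Jordan (2021) and Roth et al. (2023). Proposition 2 is in that spirit. Our two-class results hold without disentangling the features.

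## 3 Exact removal with two classes

We write $c$ for the vector of core features and $s$ for the vector of spurious features.

**Definition 1 (Task).** Let $0\le\rho<1$. A distribution of $(x,y)$ with $x\in\mathbb R^d$ is a *$\rho$-task* if $\Sigma:=\operatorname{Cov}(x)$ is nonsingular and $x=M(c,s)+x_0$ for an invertible matrix $M$, where:

1. $c$ is bounded, and some affine classifier of $c$ predicts $y$ with a positive margin.
2. There are a distribution $Q$ with compact support $S$, and arbitrary distributions $T(\cdot\mid c,y)$ on $S$, such that
$$s\mid(c,y)\ \sim\ \rho\,T(\cdot\mid c,y)+(1-\rho)\,Q.$$

A *task* is a $\rho$-task for some $\rho<1$. It is *balanced* if all classes are equally likely.

The spurious attribute of Holstege et al. is the case where $Q$ is uniform on $\{-1,1\}$ and $T$ sets $s=y$. Then $\rho$ is their training correlation, and $\pi:=(1-\rho)/2$ is the fraction of points in the minority groups. In every task, class $y$ has support $C_y\times S$ in the latent coordinates, where $C_y$ is the support of $c$ given $y$.

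Let $A$ be positive definite. For affine functions $f=w^\top x+b$ and $f'=w'^\top x+b'$, put $\langle f,f'\rangle_A:=w^\top Aw'$. With $y\in\{-1,1\}$, the max-margin classifier fitted on $A^{-1/2}x$ is the unique solution
$$f_A:=\arg\min_f\|f\|_A^2\quad\text{s.t.}\quad yf(x)\ge1\ \text{ on the support of }(x,y).\tag{1}$$
The intercept is unpenalized, as in the experiments of Holstege et al. No preprocessing corresponds to $A=I$, standardization to $A=\operatorname{diag}\Sigma$, and whitening to $A=\Sigma$. Note that $\langle f,f'\rangle_\Sigma=\operatorname{Cov}(f,f')$.

A classifier *ignores $s$* if it is a function of $c$ alone. If $f_A$ ignores $s$, it remains perfectly accurate under every change of the spurious features, including changes beyond their training range.

This can fail without whitening, as a variant of an example of Nagarajan et al. shows. Take $c=y$, $s\in\{-1,1\}$ and $x=(c,\ c+\gamma(c+s))$ with $\gamma>0$. Then $f_I=c+\gamma(c+s)/2$. Both minority groups are misclassified once $s$ is multiplied by more than $1+2/\gamma$.

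To decide when $f_A$ ignores $s$, let $g_A$ solve (1) among affine functions of $c$. For an affine function $h$ of $s$, define its half-range $t(h):=(\max_S h-\min_S h)/2$.

**Lemma 1 (Removal criterion).** *The classifier $f_A$ ignores $s$ if and only if*
$$\langle g_A,h\rangle_A\le t(h)\,\|g_A\|_A^2\qquad\text{for every affine function }h\text{ of }s.\tag{2}$$

*Proof.* Write $g=g_A$ and $t=t(h)$. By uniqueness, $f_A$ ignores $s$ exactly when $f_A=g$. We can always shift $h$ so that its extreme values on $S$ are $\pm t$.

Suppose $h$ violates (2). The function $(1+\eta t)g-\eta h$ is feasible for all $\eta\ge0$. Its squared norm has derivative $2(t\|g\|_A^2-\langle g,h\rangle_A)<0$ at $\eta=0$, so $g$ is not optimal.

Conversely, assume (2), and let $f=g'(c)+h(s)$ be feasible. Choosing the least favorable $s$ at each core value gives $yg'\ge1+t$. Thus $g'/(1+t)$ is feasible, and first-order optimality of $g$ gives $\langle g,g'\rangle_A\ge(1+t)\|g\|_A^2$. Applying (2) to $-h$, we get $\langle g,f\rangle_A\ge\|g\|_A^2$. By Cauchy–Schwarz, $\|f\|_A\ge\|g\|_A$. ∎

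### 3.1 The role of class imbalance

For whitening, the left side of (2) is a covariance. The component $Q$ contributes nothing to it, and $h$ lies within $t(h)$ of a constant. Hence every affine function $g$ of $c$ satisfies
$$|\operatorname{Cov}(g,h)|\le\rho\,t(h)\,\mathbb E|g-\mathbb Eg|.\tag{3}$$
It remains to compare the mean absolute deviation of $g_\Sigma$ with its variance, knowing only that $g_\Sigma$ avoids $(-1,1)$. For $0<\rho\le1$, define
$$p^*(\rho):=\max_{0<u\le1}\frac{\rho^2u^2(2-u)^2}{16(1-\rho+\rho u)}.\tag{4}$$
This function is increasing, and it is continuous on $(0,1)$. At $\rho=1$ the fraction equals $u(2-u)^2/16$, which is largest at $u=2/3$. It follows that $p^*(1)=2/27$, that $p^*(\rho)\le2\rho/27$, and that $p^*(\rho)\to2/27$ as $\rho\to1$.

**Lemma 2 (Gap inequality).** *Let $0<\rho\le1$, and let $Z$ be a bounded random variable with $|Z|\ge1$. If $\mathbb P(Z\ge1)$ and $\mathbb P(Z\le-1)$ are both at least $p^*(\rho)$, then*
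$$\rho\,\mathbb E|Z-\mathbb EZ|\le\operatorname{Var}(Z).$$

The equality cases in the proof of this lemma also provide counterexamples, which gives a sharp threshold.

**Theorem 1 (Exact removal by whitening).** *Let $0<\rho<1$ and $0<p\le1/2$. The whitened max-margin classifier ignores $s$ in every two-class $\rho$-task whose smaller class has probability $p$ if and only if $p\ge p^*(\rho)$. In particular, it does so for all $\rho$ if and only if*
$$p\ge\frac2{27}.$$

Both results are proved in Appendix A.1. The threshold does not depend on the dimension, the mixing, or the margin of the core features. For example, $p^*(0.5)\approx0.016$ and $p^*(0.8)\approx0.044$. The smaller classes of Waterbirds and CelebA make up about $23\%$ and $15\%$ of their training sets, well above $2/27$.

Below the threshold there is a simple repair. Reweighting the two classes equally turns any task into a balanced task with the same support. Thus *whitening with the covariance matrix of the class-balanced distribution ignores $s$ in every two-class task*. This needs no group labels. Balancing only the loss is not enough, because sample weights do not appear in the constraints of (1).

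### 3.2 Relation to standardization and shrinkage

In practice, $\Sigma$ is often replaced by its diagonal or by a shrinkage estimate. The next theorem gives the exact tolerance for such replacements.

**Theorem 2 (Required accuracy of whitening).** *Let $d\ge2$, let $\Sigma$ and $A$ be positive definite, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}A$. Let $0\le\rho<1$ and $\pi=(1-\rho)/2$. Then $f_A$ ignores $s$ in every balanced two-class $\rho$-task with covariance matrix $\Sigma$ if and only if*
$$\kappa\le\frac{1+\sqrt\pi}{1-\sqrt\pi}.\tag{5}$$

See Appendix A.2 for the proof. With $\pi=5\%$, the bound is about $1.58$. It tends to one as the minority groups become rarer. Consequently, if $A$ is a function of $\Sigma$ and $f_A$ ignores $s$ in all balanced two-class tasks, then $A$ is a multiple of $\Sigma$. Exact removal therefore characterizes whitening among linear preprocessings determined by the covariance matrix.

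### 3.3 Finite samples

Now let $\hat f$ be the max-margin classifier on a finite dataset, whitened with its empirical covariance matrix. Let $\hat w_s$ be its coefficient vector on $s$. The features then only need to overlap at the hardest examples.

**Proposition 1 (Overlap at the support vectors).** *Consider a dataset $x_i=M(c_i,s_i)+x_0$ with $M$ invertible, nonsingular empirical covariance matrix, and separable core features. Suppose each of its two classes holds at least $2/27$ of the points. Let $g$ be the whitened max-margin classifier fitted on $c$ alone. If each $(c_i,y_i)$ with $y_ig(c_i)=1$ appears in the dataset with every observed value of $s$, then $\hat f=g$.*

Everywhere else in the dataset, $s$ may be perfectly correlated with the label. For independent samples, the overlap arises by itself, at least approximately.

**Theorem 3 (Rate of removal).** *Draw $n$ independent points from a fixed two-class $\rho$-task with $\rho>0$, whose smaller class has probability $p>p^*(\rho)$.*

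*(a) If $c$ takes finitely many values, then almost surely $\hat w_s=0$ for all large $n$.*

*(b) Suppose there are $k,\alpha>0$ with $\mathbb P(\|c-c_0\|\le r,\ y=y_0)\ge\alpha r^k$ for all $0<r\le1$ and all $(c_0,y_0)$ in the support. Then almost surely $\|\hat w_s\|=O\big((\log n/n)^{1/k}\big)$.*

Appendix A.3 contains both proofs. The exponent does not involve the dimension of $s$, and the $n^{-1/2}$ error of the covariance matrix does not enter the rate. For $k=1$ the rate is $\log n/n$.

## 4 Three or more classes

With $K$ classes, one option is to fit a separate whitened probe for each class against the rest. Theorem 1 determines when this is safe.

**Corollary 1 (One-versus-rest probes).** *Consider balanced $K$-class tasks in which $c$ linearly separates each class from the rest with a positive margin. All $K$ whitened one-versus-rest classifiers ignore $s$ in every such task if and only if $K\le13$.*

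The proof is in Appendix A.1. More commonly, the classes are fitted jointly. The multiclass max-margin classifier (Crammer & Singer, 2001) predicts $\arg\max_jf_j(x)$, where the affine functions $f_j$ solve
$$\min\sum_{j=1}^K\|f_j\|_A^2\quad\text{s.t.}\quad f_y(x)-f_j(x)\ge1\ \text{ on the support, for all }j\ne y.\tag{6}$$

A *preprocessing rule* assigns a positive definite matrix $A(P)$ to each finitely supported labeled distribution $P$ with nonsingular covariance matrix. We call it *continuous* if $A((1-\eta)P+\eta P')\to A(P)$ as $\eta\downarrow0$, for every finitely supported $P'$ with the same classes. This covers standardization, whitening, class-balanced whitening, and every continuous function of finitely many moments of $(x,y)$.

In the next theorem, $s$ is a scalar with extreme values $\pm1$, and groups are defined by the pair $(y,s)$. A classifier is *$\varepsilon$-fragile* if its worst-group accuracy is zero after $s$ is multiplied by $1+\varepsilon$.

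**Theorem 4 (Failure with three classes).** *Let $\varepsilon>0$ and $d=K=3$.*

*(a) For every $0<\rho<1$, there is a balanced $\rho$-task on which (6) ignores $s$ without preprocessing, but is $\varepsilon$-fragile after whitening.*

*(b) For every continuous preprocessing rule, there is a balanced, finitely supported task $P$ on which (6) with $A=A(P)$ is $\varepsilon$-fragile.*

Appendix A.4 solves (6) exactly on these tasks. Classes 1 and 2 nearly touch, so $f_2-f_1$ must be steep. The objective contains the cross term $\langle f_2-f_1,\ f_3-f_2\rangle_A$, which the classifier lowers by adding the spurious feature to $f_3-f_2$. It gives up almost all of the wide geometric margin between classes 2 and 3 to do so. With two classes there is no such cross term.

The continuity assumption in part (b) cannot be dropped. Among all distributions on the support of $x$, choose one whose covariance matrix $\Sigma^\circ$ has the largest determinant. This is a D-optimal design, and $\Sigma^\circ$ describes the smallest ellipsoid containing the support (Titterington, 1975). It requires no labels.

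**Proposition 2 (Whitening the support).** *In every task, with any number of classes and any class probabilities, (6) with $A=\Sigma^\circ$ ignores $s$.*

*Proof.* The support of $(c,s)$ is the compact product $(\bigcup_yC_y)\times S$, so a maximizer exists. Its determinant is positive because $\Sigma$ is nonsingular. The product of its $c$- and $s$-marginals is also a candidate. By Fischer's inequality, this product has a strictly larger determinant unless $c$ and $s$ are already uncorrelated. Thus affine functions of $c$ and of $s$ are $\Sigma^\circ$-orthogonal.

Now write $f_j=g_j(c)+h_j(s)$ and fix $s_0\in S$. Replacing each $h_j(s)$ by $h_j(s_0)$ preserves feasibility. It strictly lowers the objective unless every $h_j$ is constant. ∎

## 5 Discussion and Conclusion

For two classes that are not too imbalanced, whitening sets the weight on overlapping spurious features to zero, however they are mixed into the representation. For three classes, no continuous linear preprocessing gives this guarantee to the jointly fitted classifier. The results suggest computing the covariance matrix with class weights, and comparing joint multiclass probes with binary ones.

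Our analysis assumes separable core features and overlap, at least near the margin. It does not cover label noise, or the overparameterized regime in which minority points are memorized. Under full overlap every separator is accurate on the training support, so exact removal matters when the spurious features move beyond it. Whitening the support is sensitive to outliers, and Theorem 4(b) shows that some sensitivity to rare points is unavoidable.

The negative results are worst-case statements, and we report no experiments. MultiNLI is the only three-class benchmark of Holstege et al., and the only one in their main comparison on which whitening gives no significant gain. Whether the mechanism of Theorem 4 contributes to this is open. Refitting those probes on pairs of classes would be a direct test.

## A Proofs

### A.1 Proofs of Lemma 2, Theorem 1 and Corollary 1

*Proof of Lemma 2.* Let $m=\mathbb EZ$, and let $p$ be the smaller of the two probabilities. If $|m|\le1$, then $(Z-m)Z\ge|Z-m|$ pointwise, and taking expectations proves the claim.

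Otherwise, by symmetry, assume $m=-1-e$ with $e>0$. The variable $V=Z-m$ has mean zero, avoids $(e,e+2)$, and satisfies $\mathbb P(V\ge e+2)\ge p$. Define
$$u=\min\{1,\sqrt{2e/\rho}\},\qquad\theta=u-\frac{u^2}2,\qquad\varphi(v)=v^2-2\rho(1-\theta)v_+-2\rho\theta v_-,$$
where $v_\pm=\max(\pm v,0)$. Since $\mathbb EV_+=\mathbb EV_-=\mathbb E|V|/2$, we have $\mathbb E\varphi(V)=\operatorname{Var}(Z)-\rho\,\mathbb E|V|$. We claim that
$$\varphi(v)\ge-\rho^2\theta^2\ \text{ for }v\le e,\qquad\varphi(v)\ge-\rho^2\theta^2+4(1-\rho+\rho u)\ \text{ for }v\ge e+2.\tag{7}$$

If $e>\rho/2$, then $u=1$ and $\varphi(v)=(|v|-\rho/2)^2-\rho^2/4$, which gives (7).

If $e\le\rho/2$, then $e=\rho u^2/2$ and $e+\rho\theta=\rho u$. For $v\le0$ we have $\varphi(v)=(v+\rho\theta)^2-\rho^2\theta^2$. For $v\ge0$, $\varphi$ is a parabola with vertex at $e+\rho(1-u)\in[e,e+1]$. It therefore decreases on $[0,e]$ and increases on $[e+2,\infty)$. Finally,
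$$\varphi(e)+\rho^2\theta^2=(e+\rho\theta)^2-2\rho e=0,\qquad\varphi(e+2)-\varphi(e)=4(1-\rho+\rho u).$$
This proves (7), with equality in this case at $v=-\rho\theta$, $e$ and $e+2$.

Taking expectations in (7) gives
$$\operatorname{Var}(Z)-\rho\,\mathbb E|Z-m|\ \ge\ 4p(1-\rho+\rho u)-\frac{\rho^2u^2(2-u)^2}4.\tag{8}$$
The right side is nonnegative because $p\ge p^*(\rho)$. ∎

*Proof of Theorem 1.* Suppose $p\ge p^*(\rho)$. Inequality (3) and Lemma 2, applied to $Z=g_\Sigma$, give $\operatorname{Cov}(g_\Sigma,h)\le t(h)\operatorname{Var}(g_\Sigma)$ for every $h$. By Lemma 1, $f_\Sigma$ ignores $s$.

Now suppose $p<p^*(\rho)$. Let $u$ attain the maximum in (4), and put $q=u/2+2p/(\rho u)$. Since $p<\rho u(2-u)^2/16$,
$$q<\frac u2+\frac{(2-u)^2}8=\frac{4+u^2}8\le\frac58.$$
As $p<2/27$, we have $p+q<1$. Let $c$ take the values $1$, $-1$ and $-1-\rho u$ with probabilities $p$, $1-p-q$ and $q$, and let $y=\operatorname{sign}(c)$.

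Then $\mathbb Ec=-1-e$ with $e=\rho u^2/2$, and $c-\mathbb Ec$ takes the values $e+2$, $e$ and $-\rho\theta$. Thus (8) is an equality for $Z=c$, and its right side is negative.

Let $Q$ be uniform on $\{-1,1\}$, let $T$ set $s=\operatorname{sign}(c-\mathbb Ec)$, and let $x=(c,s)$. This is a $\rho$-task with $g_\Sigma=c$ and $t(s)=1$. Moreover,
$$\operatorname{Cov}(c,s)=\rho\,\mathbb E|c-\mathbb Ec|>\operatorname{Var}(c),$$
so (2) fails. The last claim of the theorem follows from $\sup_{\rho<1}p^*(\rho)=2/27$. ∎

*Proof of Corollary 1.* We have $1/K\ge2/27$ exactly when $K\le13$, so sufficiency follows from Theorem 1.

For $K\ge14$, choose $\rho<1$ with $p^*(\rho)>1/K$, and take the counterexample above with $p=1/K$. Let $J$ be uniform on $\{1,\dots,K-1\}$ and independent of $(c,s)$. Append the indicators $\mathbf 1\{J=j\}$, $j\le K-2$, to the core features. Define class $K$ by $c=1$, and class $j<K$ by $c\ne1$ and $J=j$.

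These classes are balanced. Class $K$ is separated from the rest by $c$. For $j<K$, the affine function $\mathbf 1\{J=j\}-c/2$ is at least $3/2$ on class $j$ and at most $1$ elsewhere.

Consider the probe for class $K$. Applying Lemma 1 to the core features alone, with the independent indicators in the role of $s$, shows that its core-only solution is still $c$. Hence (2) fails for $h=s$, as before. ∎

### A.2 Proof of Theorem 2

Rescale $A$ so that $B=\Sigma^{-1/2}A\Sigma^{-1/2}$ has extreme eigenvalues $1$ and $\kappa$. Put $\beta=(\kappa-1)/(2\sqrt\kappa)$. Since $\beta^2/(1+\beta^2)=(\kappa-1)^2/(\kappa+1)^2$, condition (5) is equivalent to
$$\beta\le\sqrt{\frac{1-\rho}{1+\rho}}.\tag{9}$$

We use the following form of Wielandt's inequality (see Horn & Johnson, 2013):
$$\max_{v_1,v_2\text{ orthonormal}}\ \frac{v_2^\top Bv_1}{v_1^\top Bv_1}=\beta.\tag{10}$$
To verify it, let $m=v_1^\top Bv_1$. The maximum over $v_2$ is $(\|Bv_1\|^2/m^2-1)^{1/2}$. Since $(\kappa I-B)(B-I)$ is positive semidefinite,
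$$\|Bv_1\|^2\le(\kappa+1)m-\kappa\le\frac{(\kappa+1)^2}{4\kappa}m^2=(1+\beta^2)m^2.$$
Equality holds when $v_1$ lies in the span of two extreme eigenvectors and $m=2\kappa/(\kappa+1)$.

**Sufficiency.** Assume (9). Let $g=g_A$ and $\sigma^2=\operatorname{Var}(g)$. The classes are balanced and their means under $g$ differ by at least $2$, so $\sigma\ge1$.

It suffices to check (2) when $t(h)=1$, in which case $\operatorname{Var}(h)\le1$. Write $h=ag/\sigma+h_\perp$ with $\operatorname{Cov}(g,h_\perp)=0$. Then $\operatorname{Var}(h_\perp)\le1-a^2$, and $|a|\le\rho$ by (3). By (10),
$$\frac{\langle g,h\rangle_A}{\|g\|_A^2}\le\frac{a+\beta\sqrt{1-a^2}}{\sigma}\le1.$$
The last step uses $\beta\le\sqrt{(1-a)/(1+a)}$, which follows from (9). Lemma 1 now applies.

**Necessity.** Assume (9) fails. Extend a maximizing pair in (10) to an orthonormal basis $v_1,\dots,v_d$. Let $y$ be a uniform sign. Let $s_1$ equal $y$ with probability $\rho$, and be an independent uniform sign otherwise. Set
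$$z_1=y,\qquad z_2=\frac{s_1-\rho y}{\sqrt{1-\rho^2}},$$
and let $z_3,\dots,z_d$ be further independent uniform signs.

The vector $z$ has identity covariance matrix. Hence $x=\Sigma^{1/2}\sum_iz_iv_i$ defines a balanced $\rho$-task with covariance matrix $\Sigma$, core feature $c=y$, and $s=(s_1,z_3,\dots,z_d)$. Here $g_A=c$, $t(s_1)=1$ and $\langle z_i,z_j\rangle_A=v_i^\top Bv_j$. Therefore
$$\frac{\langle c,s_1\rangle_A}{\|c\|_A^2}=\rho+\beta\sqrt{1-\rho^2}>1,$$
and (2) fails. ∎

### A.3 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Take all moments under the empirical distribution, and let $S$ be the set of observed values of $s$. Let $f=g'+h$ be feasible, where $h$ has extreme values $\pm t$ on $S$. By assumption, $y_ig'(c_i)\ge1+t$ whenever $y_ig(c_i)=1$.

Deleting finitely many inactive constraints from a convex problem preserves optimality. First-order optimality of $g$ in the reduced problem gives $\operatorname{Cov}(g,g')\ge(1+t)\operatorname{Var}(g)$. Lemma 2 with $\rho=1$ gives
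$$|\operatorname{Cov}(g,h)|\le t\,\mathbb E|g-\mathbb Eg|\le t\operatorname{Var}(g).$$
Thus $\operatorname{Cov}(g,f)\ge\operatorname{Var}(g)$, and so $\operatorname{Var}(f)\ge\operatorname{Var}(g)$. By uniqueness, $\hat f=g$. ∎

*Proof of Theorem 3.* Write $\hat f=g(c)+h(s)$, where $h$ has extreme values $\pm t$ on $S$. Define the population margin of $g$ by
$$\mu=\tfrac12\Big(\min_{C_1}g-\max_{C_{-1}}g\Big).$$
We bound $\mu$ from below using feasibility, and from above using optimality. All estimates hold almost surely for large $n$, with constants depending only on the task.

By continuity, choose $\rho'\in(\rho,1)$ with $p\ge p^*(\rho')$, and define $\zeta>0$ by $\rho/\rho'=1-3\zeta$. The function $g_\Sigma$ is feasible for every sample and $\hat\Sigma\to\Sigma$, so the slopes of $\hat f$ are bounded. Since $\Sigma$ is nonsingular, $t(\cdot)$ is a norm on the slopes of functions of $s$. It therefore suffices to bound $t$.

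**Lower bound.** Choose $r_0>0$ so that every affine $h'$ varies by at most $\zeta t(h')$ over distances up to $2r_0$. Cover $S$ by finitely many $r_0$-balls centered in $S$. Each has $Q$-probability at least some $q_0>0$.

In case (b), define $r_n$ by $(1-\rho)q_0\alpha r_n^k=4\log n/n$. A packing argument using the mass assumption covers each $C_y$ by $O(r_n^{-k})=O(n)$ balls of radius $r_n$ centered in $C_y$. Each product of a core ball and a spurious ball, with label $y$, has probability at least $4\log n/n$. Some product is empty with probability $O(n^{-3})$, so by Borel–Cantelli all of them eventually contain a sample point. In case (a), the same holds with single core values in place of balls, and we set $r_n=0$.

Every point of the support thus has a sample point of its class within $2r_n$ in $c$ and within $2r_0$ in $s$. Hence $y\hat f\ge1-Dr_n-\zeta t$ on the whole support, for a constant $D$. Choosing the least favorable $s$ gives
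$$\mu\ge1+(1-\zeta)t-Dr_n>0.\tag{11}$$

**Upper bound.** After a shift, $g/\mu$ has margin one on the whole support. Applying Lemma 2 with $\rho'$ to this function, and then (3), gives
$$|\operatorname{Cov}(g,h)|\le(1-3\zeta)\frac t\mu\operatorname{Var}(g).$$
Replacing $\Sigma$ by $\hat\Sigma$ changes the covariance by $o(1)\,t\,\|g\|_\Sigma$, and the variance by a factor $1+o(1)$. Since $\operatorname{Var}(g)\ge4p(1-p)\mu^2$, the first error is $o(1)(t/\mu)\operatorname{Var}(g)$. Therefore
$$|\langle g,h\rangle_{\hat\Sigma}|\le(1-2\zeta)\frac t\mu\|g\|_{\hat\Sigma}^2.$$
By Cauchy–Schwarz and the optimality of $\hat f$,
$$\|g\|_{\hat\Sigma}\Big(1-(1-2\zeta)\frac t\mu\Big)\le\|\hat f\|_{\hat\Sigma}\le\frac{\|g\|_{\hat\Sigma}}\mu.$$
Thus $\mu\le1+(1-2\zeta)t$. Together with (11), this gives $\zeta t\le Dr_n$, which proves both claims. ∎

### A.4 Proof of Theorem 4

We first solve (6) on a family of supports. We then place tasks on these supports for parts (a) and (b).

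**Step 1: an explicit solution.** Let the latent coordinates be $(c_1,c_2,s)$, with $\{-1,1\}\subseteq S\subseteq[-1,1]$. For $0<\delta\le1$ and $L>0$, suppose that each $C_y$ lies in the region below and contains the listed points.

| Class | Region | Required points $(c_1,c_2)$ |
|---|---|---|
| 1 | $c_1\le-\delta,\ c_2\le-1$ | $(-\delta,-1),\ (-\delta,-3)$ |
| 2 | $c_1\ge\delta,\ c_2\le-1$ | $(\delta,-1),\ (\delta,-3),\ (1,-1),\ (1+2L,-1)$ |
| 3 | $c_1\ge\delta,\ c_2=1$ | $(1,1),\ (1+2L,1)$ |

Put $v=c_2-s$, and suppose a positive definite matrix $A_0$ satisfies
$$\langle c_1,c_2\rangle_{A_0}=0,\qquad\langle c_1,s\rangle_{A_0}>0,\qquad\langle c_2,v\rangle_{A_0}>0.\tag{12}$$
We claim that for some $L$ and every sufficiently small $\delta$, there is a neighborhood of $A_0$ on which the solution of (6) satisfies
$$f_2-f_1=c_1/\delta,\qquad f_3-f_2=\lambda c_2-(\lambda-1)s,\qquad\lambda>1+1/\varepsilon.\tag{13}$$
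This classifier is $\varepsilon$-fragile, because $f_3-f_2=1-(\lambda-1)\varepsilon<0$ on class 3 when $s=1+\varepsilon$.

Write $g=f_2-f_1$ and $r=f_3-f_2$. After minimizing over a common term added to all $f_j$, the objective of (6) is $2/3$ times
$$J(g,r)=\|g\|_A^2+\langle g,r\rangle_A+\|r\|_A^2.$$
This is strictly convex in the slopes. Its gradients in $g$ and $r$ are $G=2g+r$ and $H=g+2r$. Our candidate is
$$g=\frac{c_1}\delta,\qquad r=s+\lambda v,\qquad\lambda=-\frac{\langle g+2s,v\rangle_A}{2\|v\|_A^2}.$$
The choice of $\lambda$ gives $\langle H,v\rangle_A=0$, that is, $\langle H,c_2\rangle_A=\langle H,s\rangle_A$.

First take $A=A_0$ and let $\delta\to0$. Then $\delta\lambda\to\lambda_0:=\langle c_1,s\rangle_A/(2\|v\|_A^2)>0$. The slopes of $\delta G$ and $\delta H$ converge to those of $2c_1+\lambda_0v$ and $c_1+2\lambda_0v$. By Cauchy–Schwarz and (12),
$$\delta\langle G,c_1\rangle_A\to2\|c_1\|_A^2-\frac{\langle c_1,v\rangle_A^2}{2\|v\|_A^2}>0,\qquad\delta\langle H,c_2\rangle_A\to2\lambda_0\langle v,c_2\rangle_A>0.$$
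We can therefore fix $L$ so that, for all small $\delta$,
$$\langle G,c_1\rangle_A>\delta\max\{|\langle G,c_2\rangle_A|,|\langle G,s\rangle_A|\},\qquad L\langle H,c_2\rangle_A>|\langle H,c_1\rangle_A|,\qquad\lambda>1+1/\varepsilon.\tag{14}$$
For fixed $\delta$ and $L$, these strict inequalities persist for $A$ near $A_0$.

The candidate is feasible. We have $g\le-1$ on class 1 and $g\ge1$ on classes 2 and 3. We also have $r\le-1$ on classes 1 and 2 and $r\ge1$ on class 3. These imply all constraints in (6).

To prove optimality, take any feasible pair
$$g'=a_0+a_1c_1+a_2c_2+a_ss,\qquad r'=b_0+b_1c_1+b_2c_2+b_ss.$$
Subtract the constraints on $g'$ at the required points of classes 1 and 2, and those on $r'$ at the required points of classes 2 and 3, using $s=\pm1$. This gives
$$\delta a_1\ge1+|a_2|+|a_s|,\qquad b_2\ge1+L|b_1|+|b_s|.$$
Combining these with (14),
$$\langle G,g'\rangle_A\ge\langle G,c_1\rangle_A/\delta=\langle G,g\rangle_A,$$
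$$\langle H,r'\rangle_A=(b_2+b_s)\langle H,c_2\rangle_A+b_1\langle H,c_1\rangle_A\ge\langle H,c_2\rangle_A=\langle H,r\rangle_A.$$
By convexity the candidate is optimal, and by strict convexity its slopes are the only optimal ones. The intercepts of $g$ and $r$ are then fixed, because each has active constraints on both sides. This proves (13).

**Step 2: part (a).** Start with three equally likely classes at the core points $(-1,-1)$, $(3,-1)$ and $(1,1)$, in this order. Let $Q$ be uniform on $\{-1,1\}$. Let $T$ set $s=1$ in class 2 and $s=-1$ otherwise. Take $x=(c_1,c_2,s)$. Its covariance matrix $A_0$ is nonsingular, and
$$\operatorname{Cov}(c_1,c_2)=0,\qquad\operatorname{Cov}(c_1,s)=\frac{4\rho}3,\qquad\operatorname{Cov}(c_2,s)=-\frac{4\rho}9.$$
Thus (12) holds. Choose $L$ and $\delta$ as in Step 1, and move a fraction $\eta>0$ of each class onto its required points, keeping $Q$ and $T$.

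The result is a balanced $\rho$-task whose covariance matrix tends to $A_0$ as $\eta\to0$. For small $\eta$, whitening therefore gives (13). Under $A=I$, affine functions of $c$ and of $s$ are orthogonal. The second half of the proof of Proposition 2 then shows that the unwhitened classifier ignores $s$.

**Step 3: part (b).** Let $P_0$ be a balanced distribution on four affinely independent points of $\mathbb R^3$, with two in class 1 and one in each other class. Put $A_0=A(P_0)$. We choose latent coordinates that satisfy (12).

An affine function can take arbitrary values on the four points. Let $e_j$ be the one that equals the indicator of class $j$ there. Let $\mathcal D_1$ consist of the affine functions whose values on class 1 are strictly below both of their other values. Let $\mathcal D_2$ consist of those whose value on class 3 is strictly above all of their other values.

Both sets are convex and contain no constants. The closure of $\mathcal D_1\times\mathcal D_2$ contains $(e_3,e_3)$, which has positive inner product, and $(e_2,-e_2)$, which has negative inner product. By the intermediate value theorem, some $(c_1,c_2)\in\mathcal D_1\times\mathcal D_2$ has $\langle c_1,c_2\rangle_{A_0}=0$.

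Shift $c_1$ so that it is negative on class 1 and positive on the other points. Shift and positively rescale $c_2$ so that it equals $1$ on class 3 and is at most $-1$ on the other points. Let $c_3$ be a nonconstant affine function that is $A_0$-orthogonal to both. Set $s=\tau(c_1+c_3)$, with $\tau>0$ so small that $|s|\le1$ on the four points. Then $(c_1,c_2,s)$ is an affine coordinate system satisfying (12).

Choose $L$ and $\delta$ as in Step 1, with $\delta$ small enough that the four points lie in their regions. Let $S$ consist of $\pm1$ and the values of $s$ at the four points. Let $C_y$ consist of the original core points of class $y$ and its required points. Let $P'$ be balanced, and uniform on $C_y\times S$ within class $y$.

For $0<\eta<1$, the distribution $P_\eta=(1-\eta)P_0+\eta P'$ gives every $s\in S$ positive conditional probability at each of its finitely many core values. It is therefore a balanced task, with $Q$ uniform on $S$ and some $\rho<1$. By continuity, $A(P_\eta)\to A_0$ as $\eta\to0$. Hence (13) holds for small $\eta$. ∎
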